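# Online Precoder Probing for Rate-Splitting Multiple Access: From a 1−1/e Factor to an O(log log N) Rate Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station without channel state information can operate rate-splitting multiple access (RSMA) by probing $N$ precoders in each time slot and transmitting with the best of them. The probed rates are correlated, since they share one channel. The known efficient methods for correlated probing guarantee a fraction $1-1/e$ of the optimal rate, which permits a loss proportional to the logarithm of the signal-to-noise ratio (SNR). In this work, we show that this barrier disappears under log-concave fading, a class that includes Rayleigh and Rician fading with arbitrary spatial correlation. For $K$ users, greedy probing is within $O(\sqrt{K\log\log N}+\log\log N)$ nats of the optimal sum-rate, for every codebook, number of antennas and SNR. The gain from probing can itself be of order $\log N$. We then propose an online greedy probing (OGP) algorithm that attains this gap in polynomial time from effective channel gains alone, while meeting a long-term power constraint. For Gaussian fading, we also obtain an approximation scheme whose complexity does not depend on the SNR. The analysis rests on a dimension-free bound on the margin by which the best probe beats the second best.**

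## I. Introduction

Rate-splitting multiple access (RSMA) sends a common stream, which every user decodes, on top of one private stream per user [1]. Its precoders are usually computed from channel state information at the transmitter (CSIT), which is costly to obtain in massive multiple-input multiple-output systems. Wang *et al.* [2] proposed a bandit framework that avoids this cost. In each slot, the base station (BS) probes $N$ of $J$ precoders, receives their effective channel gains, and uses the best one, subject to a long-term power constraint. Their algorithm estimates the mean rate of each precoder. However, the objective is an expected maximum, which individual means do not determine.

Existing works on maximizing an expected maximum fall into two categories. For *independent* rewards, polynomial-time approximation schemes are known [3]–[5], as are online algorithms that attain them [3], [6]. For *arbitrarily correlated* rewards, the objective is submodular. Greedy selection then achieves the ratio $1-1/e$ [7], and so do bandit algorithms [8]–[10]. A better ratio is NP-hard to achieve [11], and exact identification can require examining essentially all subsets [12]. Recent guarantees for greedy beam probing are also of the $1-1/e$ type [13], [14].

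Neither category gives a satisfactory answer for RSMA. Precoders that see the same channel are not independent, and the ratio $1-1/e$ may forfeit 37% of the multiplexing gain. Structural results on maxima of Gaussian processes [15], [16] do not apply either. A sum-rate is a nonconvex and nonsmooth function of the channel, and it has peaks near interference nulls that become arbitrarily sharp as the signal-to-noise ratio (SNR) grows.

We therefore ask how close an efficient algorithm can come to the best probing policy on a fading channel. Our contributions are as follows.

- **Structural Result**: Under log-concave fading, the $n$-th probe adds at most $\Gamma/(n-1)$ to the optimal sum-rate, where $\Gamma=O(\sqrt{K\log\log N}+\log\log N)$. Consequently, greedy probing loses at most $\Gamma$.
- **Algorithm Design**: We propose OGP, which combines online greedy selection [8], [9] with a virtual queue [17]. It needs no channel statistics.
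- **Theoretical Analysis**: OGP satisfies the long-term power constraint on every sample path. Its time-averaged regret against the best probing policy is at most $\Gamma$ plus a vanishing term.
- **Approximation Scheme**: For Gaussian fading and fixed $K$, the gap can be made an arbitrarily small fraction of the optimal rate plus the log-SNR, in time polynomial in $J$.

The structural result builds on the dimension-free concentration of logarithms of polynomials [18], [19]. Repeated bisection of log-concave measures goes back to [20], and our stopping rule is of the type used in [21]. The new step is to apply one stopping rule to all competing precoders at once, which avoids a union bound over them.

The remainder of the paper proceeds as follows. Section II gives the model, Section III the algorithm, and Section IV the theorems. Section V presents two examples, and Section VI concludes. The proofs are in the appendices.

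*Notation*: Rates are in nats, $[x]^+\triangleq\max\{x,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

## II. System Model and Problem Formulation

### A. Basic Model

A BS with $L$ antennas serves $K$ single-antenna users in slots $t=0,\dots,T-1$. The noise has unit variance. The channel $\mathbf h(t)=(\mathbf h_1(t),\dots,\mathbf h_K(t))$ is i.i.d. across slots, and the BS does not know its law.

**Fading**: The vectors $\mathbf h_1,\dots,\mathbf h_K\in\mathbb C^L\cong\mathbb R^{2L}$ are independent and log-concave. That is, each has a density with a concave logarithm on some affine subspace, with point masses allowed. This includes $\mathcal{CN}(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$ for every mean and covariance.

**Precoding**: The codebook consists of arbitrary matrices $\mathbf P_i=[\mathbf p_{i,\mathrm c},\mathbf p_{i,1},\dots,\mathbf p_{i,K}]$, $i\in\mathcal J\triangleq\{1,\dots,J\}$. The power $P_i$ is the squared Frobenius norm of $\mathbf P_i$ and is at most $p_{\max}$.

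### B. The Channel Sensing Phase

In each slot, the BS chooses at most $N\le J$ precoders without knowing $\mathbf h(t)$. For each chosen precoder $i$, the users report their effective channel gains, which determine

$$
q^{0}_{i,k}=1+\sum_{j\ne k}|\mathbf h_k^H\mathbf p_{i,j}|^2,\qquad
q^{1}_{i,k}=q^{0}_{i,k}+|\mathbf h_k^H\mathbf p_{i,k}|^2,\qquad
q^{2}_{i,k}=q^{1}_{i,k}+|\mathbf h_k^H\mathbf p_{i,\mathrm c}|^2. \tag{1}
$$

Here $j$ ranges over the private streams. The sum-rate of 1-layer RSMA is

$$
R_i=\min\Big\{r_{\max},\ \min_k\ln\frac{q^{2}_{i,k}}{q^{1}_{i,k}}+\sum_{k=1}^K\ln\frac{q^{1}_{i,k}}{q^{0}_{i,k}}\Big\}. \tag{2}
$$

The cap $r_{\max}$ is arbitrary and replaces the bounded-rate assumption of [2]. Our offline results also hold for $r_{\max}=\infty$.

### C. The Data Transmission Phase

The BS transmits with one probed precoder or stays idle. We treat idling as a precoder $0$ with $R_0=P_0=0$ that needs no probe. The resulting rate and power are $R(t)$ and $P(t)$. For a budget $p\in(0,p_{\max}]$, we require

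$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[P(t)]\le p. \tag{3}
$$

### D. Problem Formulation

Let $\mathrm{Rew}^*$ be the supremum of $\frac1T\sum_t\mathbb E[R(t)]$ over all policies that know the fading law, have unlimited computing power, and satisfy $\frac1T\sum_t\mathbb E[P(t)]\le p$. These include the policies of [2] that meet this budget, which always use the probe with the highest rate. Subject to (3), we aim to minimize

$$
\mathrm{Reg}(T)\triangleq\mathrm{Rew}^*-\frac1T\sum_{t=0}^{T-1}\mathbb E[R(t)]. \tag{4}
$$

The benchmark in (4) is not discounted by an approximation factor.

## III. Algorithm Design

### A. Problem Reformulation

For a power price $\lambda\ge0$ and a set $\mathcal S\subseteq\mathcal J$, define

$$
F_\lambda(\mathcal S)\triangleq\mathbb E\Big[\max_{i\in\mathcal S\cup\{0\}}(R_i-\lambda P_i)\Big],\qquad
W_n(\lambda)\triangleq\max_{|\mathcal S|=n}F_\lambda(\mathcal S). \tag{5}
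$$

The probed set is independent of the current channel. Every policy therefore satisfies $\mathbb E[R(t)-\lambda P(t)]\le W_N(\lambda)$, and so

$$
\mathrm{Rew}^*\le W_N(\lambda)+\lambda p\qquad\text{for all }\lambda\ge0. \tag{6}
$$

We write $U\triangleq W_N(0)$ for the optimal sum-rate without the long-term constraint. *Greedy probing* starts from the empty set and repeatedly adds the precoder that increases $F_\lambda$ the most.

### B. Online Learning for Uncertainty

Since $F_\lambda$ is unknown, we assign one learner to each of the $N$ greedy steps, following [8], [9]. Given a price $\lambda(t)$, let $X_i(t)\triangleq R_i(t)-\lambda(t)P_i$. If learner $n$ proposes $i_n(t)$, set

$$
Y_0(t)=0,\qquad Y_n(t)=\max\{Y_{n-1}(t),X_{i_n(t)}(t)\}. \tag{7}
$$

Learner $n$ receives the reward $Y_n(t)-Y_{n-1}(t)\in[0,r_{\max}]$, which is the improvement that its probe makes on the earlier probes. Each learner runs EXP3 [22].

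### C. Online Control for Power Constraint

The price comes from a virtual queue [17] with a parameter $V>0$:

$$
Q(0)=0,\qquad Q(t+1)=[Q(t)+P(t)-p]^+,\qquad\lambda(t)=Q(t)/V. \tag{8}
$$

### D. Online Scheme for Precoder Selection

Algorithm 1 gives the complete scheme. Apart from evaluating (2) for the probes, it takes $O(NJ)$ operations per slot.

**Algorithm 1** Online Greedy Probing (OGP)

**Input**: $N$, $T$, $V$, $p$, $r_{\max}$.

**Initialization**: Set $\omega_{n,i}=1$ for all $n\le N$ and $i\in\mathcal J$, and set $\beta=\sqrt{2\ln J/(JT)}$.

**For** $t=0,\dots,T-1$:

1. *Channel sensing.* Independently for each $n$, draw $i_n(t)$ from $\pi_{n,i}=\omega_{n,i}/\sum_j\omega_{n,j}$. Probe the drawn precoders.
2. *Data transmission.* Use an index in $\{0,i_1(t),\dots,i_N(t)\}$ that maximizes $X_i(t)$.
3. *Learning.* For each $n$, with $i=i_n(t)$, multiply $\omega_{n,i}$ by
$$\exp\Big(-\frac{\beta}{\pi_{n,i}}\Big(1-\frac{Y_n(t)-Y_{n-1}(t)}{r_{\max}}\Big)\Big).$$
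4. *Control.* Update $Q(t)$ by (8).

## IV. Performance Analysis

### A. The Value of One More Probe

Our main result is the following.

**Theorem 1**: There is an absolute constant $C$ such that, with

$$
\Gamma\triangleq C\big(\sqrt{K\ell}+\ell\big),\qquad\ell\triangleq\ln\big(4+\min\{\ln N,\,U\}\big), \tag{9}
$$

we have, for all $\lambda\ge0$ and $2\le n\le N$,

$$
W_n(\lambda)-W_{n-1}(\lambda)\le\frac{\Gamma}{n-1}. \tag{10}
$$

Moreover, the set $\mathcal G_N$ of the first $N$ greedy choices satisfies $F_\lambda(\mathcal G_N)\ge W_N(\lambda)-\Gamma$.

**Remark 1**: For fixed $K$, the gap is $O(\log\log N)$ whatever the SNR, the codebook and the number of antennas. It is also $O(\log U)$ whatever $N$. Greedy probing thus preserves the full multiplexing gain of the codebook, even if $N$ grows with the SNR.

**Remark 2**: Choosing among $N$ precoders corresponds to $\log_2N$ bits of feedback. By (10), $W_{2n}(\lambda)-W_n(\lambda)\le\Gamma$ whenever $2n\le N$. Hence no single feedback bit is worth more than $\Gamma$, and one ordering of the codebook is nearly optimal at all feedback rates simultaneously.

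### B. Power Constraint Guarantee

**Theorem 2**: On every sample path, OGP satisfies $Q(t)\le Vr_{\max}/p+p_{\max}$ for all $t$, and

$$
\frac1T\sum_{t=0}^{T-1}P(t)\le p+\frac{Vr_{\max}/p+p_{\max}}{T}.
$$

**Remark 3**: Constraint (3) therefore holds whenever $V=o(T)$.

### C. Regret Bound

**Theorem 3**: OGP satisfies

$$
\mathrm{Reg}(T)\le\Gamma+\frac{p_{\max}^2}{2V}+Nr_{\max}\sqrt{\frac{2J\ln J}{T}}.
$$

**Remark 4**: With $V=\sqrt T$, the last two terms and the excess power are $O(1/\sqrt T)$. The learning time is polynomial in $J$ and $N$, although there are $\binom JN$ probing sets.

### D. Approximation Scheme for Gaussian Fading

**Theorem 4**: Suppose that $\mathbf h_k\sim\mathcal{CN}(\boldsymbol\mu_k,\boldsymbol\Sigma_k)$, and let $\rho\triangleq p_{\max}\max_k\|\boldsymbol\Sigma_k\|$.

(a) The greedy bound of Theorem 1 and the regret bound of Theorem 3 also hold with $\Gamma$ replaced by
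$$\Gamma'\triangleq C\sqrt{K\rho/\ln(N+1)}.$$

(b) For every $K$ and $\varepsilon>0$, there is an integer $d=d(K,\varepsilon)$ with the following property. For every $N$, there is an algorithm that takes $O(J^d)$ operations per slot apart from rate evaluations, satisfies Theorem 2, and has

$$
\mathrm{Reg}(T)\le\varepsilon\big(U+\ln(2+\rho)\big)+\frac{p_{\max}^2}{2V}+\frac{2r_{\max}J^{d}}{\sqrt T}.
$$

**Remark 5**: Time-sharing with the idle precoder gives $\mathrm{Rew}^*\ge(p/p_{\max})U$. Part (b) therefore achieves any ratio below $1$ in polynomial time, provided that $p/p_{\max}$ and $U/\ln(2+\rho)$ are bounded away from zero. The latter condition holds if one precoder in the codebook has a mean rate of order $\ln(2+\rho)$.

## V. Illustrative Examples

### A. The Probing Gain Can Be Logarithmic in N

Let $K=L=2$ and $r_{\max}=\infty$, with i.i.d. Rayleigh fading. For a unit vector $\mathbf u$, consider the precoder with no common stream and orthogonal private beams $a\mathbf u$ and $a\mathbf u^\perp$. The rate of user 1 is

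$$
\ln\frac{1+a^2\|\mathbf h_1\|^2}{1+a^2\|\mathbf h_1\|^2s},\qquad s=\frac{|\mathbf h_1^H\mathbf u^\perp|^2}{\|\mathbf h_1\|^2}.
$$

Here $s$ is uniform on $[0,1]$, and the rate increases to $\ln(1/s)$ as $a\to\infty$. By symmetry, all such precoders have the same mean sum-rate, which is at most $2$.

For $N$ independent uniform directions, the smallest $s$ satisfies $\mathbb E[\ln(1/s_{\min})]=\sum_{n\le N}1/n>\ln N$. Thus, for large $a$, some $N$ directions achieve an expected maximum of at least $\ln N$. Now let the codebook list each of these directions $N$ times. Probing $N$ copies of one precoder yields at most $2$. Two probing sets with identical individual means can therefore differ by $\ln N-2$, whereas greedy probing loses only $O(\log\log N)$.

### B. An Assumption on the Fading Is Necessary

Take subsets $\mathcal A_1,\dots,\mathcal A_J$ of a finite set, and let $e$ be a uniformly random element of that set. Let $K=1$, $L=J$ and $r_{\max}=\infty$. Let the $i$-th channel coefficient be $1$ if $e\in\mathcal A_i$ and $0$ otherwise. If precoder $i$ puts power $p_{\max}$ on antenna $i$, then

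$$
F_0(\mathcal S)=\ln(1+p_{\max})\,\Pr\Big\{e\in\bigcup_{i\in\mathcal S}\mathcal A_i\Big\}.
$$

This is maximum coverage, for which every fixed ratio above $1-1/e$ is NP-hard [11]. Moreover, if $J=N$ and the sets form an equal partition, then $W_n(0)-W_{n-1}(0)=\ln(1+p_{\max})/N$. This violates (10) at high SNR.

## VI. Conclusion

In this paper, we showed that correlated precoder probing for RSMA is much easier on fading channels than its worst case suggests. Under log-concave fading, greedy selection has an additive loss that is independent of the SNR and doubly logarithmic in the number of probes. OGP attains this loss online under a long-term power constraint. We have not optimized the constants, so the bounds are asymptotic in nature. We also do not know whether the $\log\log N$ term can be replaced by a constant.

## Appendix A: Proof of Theorem 1

We first show that every rate remains concentrated when the channel is conditioned on a box. We then use a tree of boxes to show that a large winning margin is rare. Finally, we remove the precoder with the smallest expected margin.

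A *box* is a product of possibly unbounded intervals in the $2KL$ real coordinates of $\mathbf h$. We consider only boxes of positive probability.

**Lemma 1**: There is an absolute constant $C_1$ such that the following holds with $b(s)\triangleq C_1(\sqrt{Ks}+s)$. For every precoder $i$ and box $\mathcal B$, there is a number $c$ with

$$
\Pr\{|R_i-c|>b(s)\mid\mathcal B\}\le e^{-s}\qquad\text{for all }s\ge1. \tag{11}
$$

*Proof*: Conditioning on $\mathcal B$ restricts each $\mathbf h_k$ to its own convex set. The users' channels thus remain independent and log-concave. We work under this conditional law.

The Carbery–Wright inequality [18, Theorem 8] states, in degree two, that

$$\Pr\{q\le\alpha\,\mathbb E[q]\}\le C_0\sqrt\alpha$$

for every $\alpha>0$ and every positive polynomial $q$ of degree at most two in a log-concave vector of any dimension. Together with Markov's inequality, it gives

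$$
\Pr\{|\ln q-\ln\mathbb E[q]|>u\}\le(C_0+1)e^{-u/2},\qquad u\ge0,
$$

for each $q$ in (1). Hence each of the $2K$ logarithms in (2) is a constant plus a random variable whose sub-exponential norm is at most an absolute constant.

The $K$ private rates are independent. By Bernstein's inequality [23, Theorem 2.8.1], their sum deviates from its mean by more than $u$ with probability at most $2\exp(-\min\{u^2/K,u\}/C)$. The deviation is thus at most $C(\sqrt{Ks}+s)$, except with probability $e^{-s}/2$.

The minimum of the $K$ common rates differs from the minimum of their constants by at most the largest individual deviation. By a union bound over the users, this is at most $C(s+\ln K)$, except with probability $e^{-s}/2$. Since $\ln K\le2\sqrt{Ks}$ and the cap in (2) is 1-Lipschitz, (11) follows. ∎

**Lemma 2**: Suppose that $\mathbf h$ is not almost surely constant. Then there is an infinite binary tree of boxes, rooted at the whole space, with two properties:

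1. Each box is partitioned into two children of equal probability.
2. If $\mathcal B_d$ is the box of depth $d$ that contains $\mathbf h$, then $\Pr\{\mathcal E\mid\mathcal B_d\}\to1$ almost surely on $\mathcal E$, for every Borel set $\mathcal E$.

*Proof*: The law of $\mathbf h$ has a density on an affine subspace. Each real coordinate is therefore either almost surely constant or atomless. Any box can be halved at a conditional median of an atomless coordinate, and $j$ generations of such cuts give $2^j$ equally likely slabs.

Fix $r\ge1$. A bounded interval meets only a bounded number of slabs wider than $1/r$, and it can be chosen to carry nearly all the probability. The total probability of these wide slabs therefore tends to zero as $j\to\infty$.

In round $r=1,2,\dots$, treat the atomless coordinates in turn. For each one, halve all current boxes at least once, and continue until the boxes wider than $1/r$ in that coordinate have total probability at most $1/r$. Every coordinate is then a limit in probability of functions of $\mathcal B_d$. The boxes thus generate the $\sigma$-algebra of $\mathbf h$ up to null sets, and the second property is Lévy's upward martingale theorem. ∎

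**Setup.** Fix $\lambda\ge0$ and a set $\mathcal S$ of size $n$ that attains $W_n(\lambda)$. All indices below range over $\mathcal S\cup\{0\}$. Define

$$
X_i=R_i-\lambda P_i,\qquad M=\max_iX_i,\qquad D_i=\Big[X_i-\max_{j\ne i}X_j\Big]^+.
$$

The expected margin of a precoder is the cost of removing it:

$$
F_\lambda(\mathcal S)-F_\lambda(\mathcal S\setminus\{i\})=\mathbb E[D_i],\qquad i\in\mathcal S. \tag{12}
$$

Let $m_i$ be a median of $X_i$, and let $m=m_{i^*}$ be the largest of these medians. Set

$$\eta=e^{-\ell}\le\tfrac14,\qquad\delta=2b(\ell).$$

Lemma 1 also holds for $X_i$, which is a shift of $R_i$. For every index $i$, box $\mathcal B$ and level $u\in\mathbb R$, it gives

$$
\min\big\{\Pr\{X_i>u+\delta\mid\mathcal B\},\ \Pr\{X_i\le u\mid\mathcal B\}\big\}\le\eta. \tag{13}
$$

Indeed, the first probability is at most $\eta$ if the center $c$ is at most $u+b(\ell)$, and the second is at most $\eta$ otherwise.

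For each level $u$, define the pairwise disjoint events

$$
\mathcal E_i(u)=\Big\{X_i>u+\delta,\ \max_{j\ne i}X_j\le u\Big\}.
$$

**Lemma 3**: For every $u\ge m$,

$$
\sum_i\Pr\{\mathcal E_i(u)\}\le4\eta\Pr\{M>u\}. \tag{14}
$$

*Proof*: Write $\mathcal E_i=\mathcal E_i(u)$. Since $\Pr\{X_i\le u\}\ge1/2>\eta$, applying (13) to the whole space gives $\Pr\{\mathcal E_i\}\le\eta$ for every $i$. If $\mathbf h$ is constant, these events are null and we are done.

Otherwise, take the tree of Lemma 2. Call $\mathcal B$ a *stopping box* if $\max_i\Pr\{\mathcal E_i\mid\mathcal B\}>\eta$ and no ancestor of $\mathcal B$ has this property. The stopping boxes are disjoint, and the root is not one of them. By Lemma 2, they cover $\bigcup_i\mathcal E_i$ up to a null set.

Consider a stopping box $\mathcal B$ and an index $i$ with $\Pr\{\mathcal E_i\mid\mathcal B\}>\eta$. In the parent box, which has twice the probability, the conditional probability of $\mathcal E_i$ is at most $\eta$. Hence

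$$\Pr\{\mathcal E_i\mid\mathcal B\}\le2\eta.$$

Since $\mathcal E_i\subseteq\{X_i>u+\delta\}$, (13) forces

$$\Pr\{X_i\le u\mid\mathcal B\}\le\eta.$$

The event $\{X_i\le u\}$ contains every $\mathcal E_j$ with $j\ne i$, and its complement is contained in $\{M>u\}$. Therefore

$$
\sum_j\Pr\{\mathcal E_j\mid\mathcal B\}\le3\eta\le4\eta(1-\eta)\le4\eta\Pr\{M>u\mid\mathcal B\}.
$$

Multiplying by $\Pr\{\mathcal B\}$ and summing over the stopping boxes proves (14). ∎

**Bounding the total margin.** The set of levels $u$ at which $\mathcal E_i(u)$ occurs has length $[D_i-\delta]^+$. Since at most one $D_i$ is positive,

$$
\sum_{i\ne i^*}\mathbb E[D_i]\le\delta+\int_{-\infty}^{\infty}\sum_{i\ne i^*}\Pr\{\mathcal E_i(u)\}\,du.
$$

For $u<m$, the integrand is at most $\Pr\{X_{i^*}\le u\}$. For $u\ge m$, we use Lemma 3. This yields

$$
\sum_{i\ne i^*}\mathbb E[D_i]\le\delta+\mathbb E\big[[m-X_{i^*}]^+\big]+4\eta\,\mathbb E\big[[M-m]^+\big]. \tag{15}
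$$

To bound the two expectations, apply Lemma 1 to the whole space. Because $e^{-1}<1/2$, the median $m_i$ lies within $b(1)$ of the center $c$. Thus

$$
\Pr\{|X_i-m_i|>4C_1\sqrt K\,s\}\le e^{-s},\qquad s\ge1.
$$

Integrating this tail shows that the second term of (15) is at most $8C_1\sqrt K$.

For the third term, we have $M-m\le\max_i(X_i-m_i)$. A union bound over $\mathcal S$, integrated from $s=1+\ln n$, gives

$$\mathbb E\big[[M-m]^+\big]\le4C_1\sqrt K(2+\ln N).$$

Also, $m\ge m_0=0$ and $M\le\max_iR_i$, so the same expectation is at most $U$. By the definition of $\ell$, these two bounds imply

$$\mathbb E\big[[M-m]^+\big]\le C_2\sqrt K\,e^{\ell},\qquad C_2=\max\{1,4C_1\}.$$

Substituting into (15) and using $\ell\ge1$, we obtain

$$
\sum_{i\ne i^*}\mathbb E[D_i]\le2b(\ell)+(8C_1+4C_2)\sqrt K\le\Gamma
$$

for a suitable constant in (9). The set $\mathcal S\setminus\{i^*\}$ has at least $n-1$ elements, so one of them has $\mathbb E[D_i]\le\Gamma/(n-1)$. By (12), this proves (10).

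**Bounding the greedy loss.** Summation by parts and (10) give

$$
W_N(\lambda)-\frac1N\sum_{n=1}^NW_n(\lambda)=\frac1N\sum_{n=2}^N(n-1)\big(W_n(\lambda)-W_{n-1}(\lambda)\big)\le\Gamma. \tag{16}
$$

For any $y\ge0$ and any set $\mathcal S$, we have the pointwise inequality

$$
\sum_{i\in\mathcal S}[X_i-y]^+\ge\max_{i\in\mathcal S\cup\{0\}}X_i-y. \tag{17}
$$

Let $G_n=F_\lambda(\mathcal G_n)$, with $G_0=0$. Apply (17) to an optimal set of size $n$, with $y=\max_{i\in\mathcal G_{n-1}\cup\{0\}}X_i$. Taking expectations shows that the $n$-th greedy step gains at least $(W_n(\lambda)-G_{n-1})/n$. Equivalently,

$$nG_n-(n-1)G_{n-1}\ge W_n(\lambda).$$

Summing over $n$ gives $G_N\ge\frac1N\sum_nW_n(\lambda)$, and (16) completes the proof. ∎

## Appendix B: Proof of Theorem 2

Suppose that $Q(t)>Vr_{\max}/p$. Then every precoder with $P_i\ge p$ has $X_i(t)<0=X_0(t)$ and is not used, so $Q(t+1)\le Q(t)$. In the opposite case, $Q(t+1)\le Vr_{\max}/p+p_{\max}$. The queue bound follows by induction.

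By (8), $P(t)-p\le Q(t+1)-Q(t)$. Summing over $t$ proves the power bound. ∎

## Appendix C: Proof of Theorem 3

We repeat the greedy argument at the average price, and then account for the queue. Define

$$
\bar G_n=\frac1T\sum_t\mathbb E[Y_n(t)],\qquad
\bar\lambda=\frac1T\sum_t\mathbb E[\lambda(t)],\qquad
\epsilon_T=r_{\max}\sqrt{\frac{2J\ln J}{T}}.
$$

**Bounding the learning loss.** We use the following guarantee [22, Theorem 3.1]. For losses in $[0,1]$ that may depend on the past, EXP3 with step size $\beta$ has an expected total loss at most $\sqrt{2TJ\ln J}$ above that of any fixed arm.

For learner $n$, arm $i$ has the reward $[X_i(t)-Y_{n-1}(t)]^+$. Given the past, this reward vector is independent of the draw $i_n(t)$. Hence, for every $i\in\mathcal J$,

$$
\bar G_n-\bar G_{n-1}\ge\frac1T\sum_t\mathbb E\big[[X_i(t)-Y_{n-1}(t)]^+\big]-\epsilon_T. \tag{18}
$$

Let $\mathcal S$ attain $W_n(\bar\lambda)$. This set is deterministic. The price $\lambda(t)$ is independent of $\mathbf h(t)$, and $F_\lambda(\mathcal S)$ is convex in $\lambda$. Jensen's inequality therefore gives

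$$
\frac1T\sum_t\mathbb E\Big[\max_{i\in\mathcal S\cup\{0\}}X_i(t)\Big]=\frac1T\sum_t\mathbb E\big[F_{\lambda(t)}(\mathcal S)\big]\ge W_n(\bar\lambda). \tag{19}
$$

Sum (18) over $i\in\mathcal S$, and apply (17) and (19). This yields

$$n\bar G_n-(n-1)\bar G_{n-1}\ge W_n(\bar\lambda)-n\epsilon_T.$$

Summing over $n$ and using (16), we get

$$
\bar G_N\ge W_N(\bar\lambda)-\Gamma-N\epsilon_T. \tag{20}
$$

**Bounding the control loss.** By (8),

$$Q(t+1)^2\le Q(t)^2+2Q(t)(P(t)-p)+p_{\max}^2.$$

Summing over $t$ gives $\frac1T\sum_t\lambda(t)(P(t)-p)\ge-p_{\max}^2/(2V)$. The transmission rule ensures that $R(t)=Y_N(t)+\lambda(t)P(t)$. Therefore

$$
\frac1T\sum_t\mathbb E[R(t)]\ge\bar G_N+\bar\lambda p-\frac{p_{\max}^2}{2V}. \tag{21}
$$

Combining (20), (21) and (6) at $\lambda=\bar\lambda$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

**Part (a).** Write $\mathbf h_k=\boldsymbol\mu_k+\boldsymbol\Sigma_k^{1/2}\mathbf g_k/\sqrt2$, where the real and imaginary parts of all the $\mathbf g_k$ form a standard Gaussian vector $\mathbf g$. The map $\mathbf w\mapsto\ln(1+\|\mathbf w\|^2)$ is 1-Lipschitz. The logarithm of each quantity in (1) is therefore $\sqrt{\rho/2}$-Lipschitz in $\mathbf g_k$. It follows that $R_i$ is Lipschitz in $\mathbf g$ with constant

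$$\Lambda=\sqrt{2\rho}\,(\sqrt K+1).$$

Use the setup of Appendix A, and let $Z_i=X_i-\max_{j\ne i}X_j$. Each $Z_i$ is $2\Lambda$-Lipschitz. The events $\{Z_i>0\}$ are disjoint, so some $i\in\mathcal S$ has $\Pr\{Z_i>0\}\le1/n$. If $\Lambda=0$, then $D_i=0$. Otherwise, let $\bar\Phi$ be the standard normal tail function, and define $z_n\ge0$ by $\bar\Phi(z_n)=1/n$.

The Gaussian isoperimetric inequality [24] states that if a set has measure at least $1-\bar\Phi(z)$, then its $v$-neighborhood has measure at least $1-\bar\Phi(z+v)$. Applied to $\{Z_i\le0\}$, it gives

$$
\Pr\{Z_i>2\Lambda v\}\le\bar\Phi(z_n+v)\le\frac1n\,e^{-z_nv-v^2/2},\qquad v\ge0.
$$

The second inequality follows by shifting the variable in the Gaussian tail integral. Integrating over $v$ and using $z_n/\sqrt{2\ln n}\to1$, we obtain

$$
W_n(\lambda)-W_{n-1}(\lambda)\le\mathbb E[D_i]\le\frac{2\Lambda}{n}\min\Big\{\frac1{z_n},\sqrt{\frac\pi2}\Big\}\le\frac{C\Lambda}{n\sqrt{\ln n}}.
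$$

Splitting the sum at $n=\sqrt N$ shows that $\frac1N\sum_{n=2}^N(\ln n)^{-1/2}\le C/\sqrt{\ln(N+1)}$. Thus (16) holds with $\Gamma'$ in place of $\Gamma$. The greedy bound and Theorem 3 use $\Gamma$ only through (16), which proves (a).

**Part (b).** Let $A=U+\ln(2+\rho)\ge\ln2$. Since $\ell\le\ln(4+A)$, there is a number $A_0=A_0(K,\varepsilon)$ such that $\Gamma\le\varepsilon A$ whenever $A\ge A_0$. If $A<A_0$, then $\rho<e^{A_0}$. In that case, $\Gamma'\le\varepsilon\ln2\le\varepsilon A$ for all $N\ge N_0$, where $N_0\ge2$ depends only on $K$ and $\varepsilon$. Set $d=N_0$.

For $N\ge N_0$, we run OGP. We have shown that $\min\{\Gamma,\Gamma'\}\le\varepsilon A$. Since $N\sqrt{2J\ln J}\le2J^2$, Theorem 3 and part (a) give the claim.

For $N<N_0$, we run a single EXP3 learner whose arms are the $J'=\binom JN\le J^d$ probing sets. The reward of a set $\mathcal S$ is $\max_{i\in\mathcal S\cup\{0\}}X_i(t)$. The transmission rule and the queue are unchanged, so Theorem 2 still holds. By the EXP3 guarantee and (19), the expected time-averaged reward is at least

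$$W_N(\bar\lambda)-r_{\max}\sqrt{2J'\ln J'/T}.$$

Inequality (21) holds with this expected reward in place of $\bar G_N$. Together with (6), it gives $\mathrm{Reg}(T)\le p_{\max}^2/(2V)+2r_{\max}J^d/\sqrt T$. ∎
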